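# How Many Steps Altar's Investment-Fund Algorithm Can Take when the Number of Users Is Fixed

Claude

*Autonomous unpublished manuscript*

*For a fixed number $n\ge 2$ of users and $m$ production centres, examples are constructed on which Altar's algorithm takes at least $m^{n/2+2-\varepsilon}$ steps if $n$ is even, and $m^{n/2+11/6-\varepsilon}$ if $n$ is odd. The specific investments are bounded integers and the costs are polynomially bounded integers. For data of this kind the least cost, as a function of the fund, has $O(m^{n/2+2}\log m)$ linear pieces, so for even $n$ the exponent of this number is determined exactly.*

A planner who divides an investment fund among production centres also needs to know how the best division changes when the fund is cut.

Altar's algorithm (1) supplies this information. It starts from the cheapest programme and transfers production towards centres that need less investment. Each intermediate programme is optimal for the fund it consumes.

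The candidate centres may be numerous while the users are few. The cost-fund curve then has polynomially many pieces, and the question is the degree of the polynomial.

With only two values of the specific investment, the degree is at most $\lfloor n/2\rfloor+1$. We show that more values raise it by almost $1$ for even $n$, and by almost $4/3$ for odd $n\ge3$. For even $n$ and integer data of moderate size, no further increase is possible.

The first part sets the problem and recalls earlier work. The second constructs the examples, the third proves the upper bound, and the fourth gives a numerical illustration.

## 1. SETTING THE PROBLEM

We use the following notation:

- $a_i>0$ is the capacity of centre $i$ $(i=1,\dots,m)$;
- $b_j>0$ is the requirement of user $j$ $(j=1,\dots,n)$, with $\sum a_i>\sum b_j$;
- $C_{ij}$ is the unit cost of supplying $j$ from $i$;
- $e_i$ is the specific investment at centre $i$;
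- $I$ is the fund, assumed large enough for the model to be feasible.

Model A of (1) is

$$\sum_j x_{ij}=X_i\le a_i,\qquad \sum_i x_{ij}=b_j,\qquad x_{ij}\ge0, \tag{1.1}$$

$$\sum_i e_iX_i\le I, \tag{1.2}$$

$$Z=\sum_{i,j}C_{ij}x_{ij}\quad(\min). \tag{1.3}$$

The algorithm starts from a basic optimum of (1.1), (1.3). A *connecting path* is an alternating chain of cells along which production can be transferred from a centre $i'$ to an unsaturated centre $i''$. Its length $l$ is the change in $Z$ per unit transferred. While (1.2) is violated, a *step* chooses a path with $e_{i'}>e_{i''}$ that minimises

$$\Delta=\frac{l}{e_{i'}-e_{i''}}, \tag{1.4}$$

and transfers production until the path is exhausted or (1.2) holds.

A *stage* is a maximal run of steps with the same $\Delta$. If different paths have different ratios, every stage is one step.

We study the concave piecewise linear function

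$$\Phi(\lambda)=\min\Big\{\sum_{i,j}(C_{ij}+\lambda e_i)x_{ij}\ :\ x\text{ satisfies (1.1)}\Big\}. \tag{1.5}$$

Its positive breakpoints correspond to the decreasing linear pieces of the least cost as a function of $I$. By duality, $-\Phi(\lambda)=\min_v D(v,\lambda)$, where

$$D(v,\lambda)=\sum_i a_i\max\Big\{0,\ \max_j\,(v_j-C_{ij}-\lambda e_i)\Big\}-\sum_j b_jv_j. \tag{1.6}$$

When $m$ and $n$ grow together, exponential behaviour of shortest-path methods is known from Zadeh (2). Ruhe (3) carried it over to flows with two criteria, and Disser and Skutella (4) gave a simpler network.

For $n=1$ the cost-fund curve bounds a plane section of a three-dimensional zonotope, and it can have order $m^2$ pieces; see (5) and (6). Rörig, Witte and Ziegler (6) obtain order $m^{n+1}$ for zonotopes of dimension $n+2$, without requiring a transportation structure. Counting edge directions, an approach recently developed by Michini and Wang (7), gives $O(m^{n+1})$ for model A. I know of no earlier bound for fixed $n\ge2$ that reaches the exponents obtained here.

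Three earlier ideas are used below.

- The preliminary system $G_k$ in Theorem 2.1 is a many-fold version of the network of (2) and (4).
- Placing small copies on a lattice and joining them by steep lines comes from work on monotone paths in line arrangements, by Sharir, Matoušek (8), and Balogh, Regev, Smyth, Steiger and Szegedy (9). Here the path must also be forced by optimality, in any dimension.
- Halving an exponent by a monotonicity argument at both ends, as in Lemma 3.2, was used for energy games by Dorfman, Kaplan and Zwick (10); see also (11).

## 2. CONSTRUCTION OF THE EXAMPLES

**Lemma 2.1**

*The successive values of $\Delta$ are nondecreasing, and each is a breakpoint of $\Phi$. If the data are integers and $I$ is the least feasible fund, every positive breakpoint occurs as a value of $\Delta$.*

**Proof**

By the negative-cycle criterion, $x$ is optimal in (1.5) exactly when no admissible cycle of cells has negative cost and every connecting path satisfies $l\ge\lambda(e_{i'}-e_{i''})$. The first condition does not involve $\lambda$.

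Thus, if $x$ is optimal at $\lambda_0$, then $\Delta\ge\lambda_0$ and $x$ is optimal throughout $[\lambda_0,\Delta]$. In particular $\Phi$ is linear on that interval. The step preserves the objective at $\lambda=\Delta$ and lowers the investment. So the new solution is also optimal at $\Delta$, and $\Delta$ is a breakpoint. Induction from $\lambda_0=0$ proves the first assertion.

With integer data the algorithm terminates. If $I$ is least, the final solution remains optimal for all larger $\lambda$, so no positive breakpoint is missed. ∎

The examples will be built in the dual variables.

**Definition 2.1**

A *line* of slope $e$ at user $j$ is a function $h=v_j-e\lambda-c$. A *wall* between users $j$ and $k$ is a function $h=v_j-v_k-c$. Here $e,c$ are integers. Lines and walls are called *terms*, and $\bar h$ denotes the linear part of $h$.

**Definition 2.2**

A *system* is a function

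$$F(v,\lambda)=\sum_h w_h\,|h(v,\lambda)|+\sum_j\beta_jv_j, \tag{2.1}$$

with positive integers $w_h$ and integers $\beta_j$, such that $f(\lambda)=\min_vF(v,\lambda)$ is finite and not affine. We write $\nu(F)$ for the number of breakpoints of $f$.

**Definition 2.3**

A *box* for $F$ is a cube $\Omega=(-\omega,\omega)^{n+1}$, with $\omega$ an integer, which contains a minimising point $(v,\lambda)$ for every $\lambda$ sufficiently near a breakpoint of $f$.

Breakpoints and minimisers can be obtained from at most $n+1$ equations $h=0$. By Cramer's rule, for fixed $n$ we can take $\omega$ polynomial in the coefficients of the terms.

**Lemma 2.2**

*Let $F'$ be convex and piecewise linear, with finitely many pieces. Suppose that, for some point $p=(v^*,\lambda^*)$, the difference $F'(p+z)-F(z)$ is an affine function of $\lambda$ alone on a box for $F$. Then $\min_vF'$ is finite, and it has a breakpoint at $\lambda^*+\lambda_0$ for every breakpoint $\lambda_0$ of $f$.*

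**Proof**

For $\lambda$ near $\lambda_0$, a minimiser of $F$ in the box translates to a local minimiser of $F'$. By convexity it is global. The two minimum values therefore differ by an affine function near $\lambda_0$. Finiteness for all $\lambda$ follows because $F'$ is Lipschitz. ∎

The next lemma multiplies the breakpoints while allowing copies to share terms.

**Lemma 2.3 (copying)**

*Let $F$ be a system and $\sigma^-<\sigma^+$ integers. Let $P$ consist of integer points $p^r=(v^r,\lambda^r)$, $r=1,\dots,N$, with*

$$\sigma^-(\lambda^{r+1}-\lambda^r)<v_j^{r+1}-v_j^r<\sigma^+(\lambda^{r+1}-\lambda^r)\qquad\text{for all } j\text{ and } r<N. \tag{2.2}$$

*There is a system $F'$ with $\nu(F')\ge N\nu(F)$ whose terms are:*

*(a) $|\bar h(P)|$ terms parallel to each term $h$ of $F$;*

*(b) fewer than $N$ new lines, of slopes $\sigma^\pm$, at each user occurring in a term with $|\bar h(P)|>1$.*

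**Proof**

Take a box $\Omega$. Choose an even integer $R$ greater than twice the supremum on $\Omega$ of $|\lambda|$, of every $|h|$, and of every $|v_j-\sigma^\pm\lambda|$. Put

$$F^*(z)=\sum_h w_h\sum_{y\in\bar h(P)}|h(z)-Ry|+\sum_j\beta_jv_j .$$

On the cube $Rp^r+\Omega$, the summand with $y=\bar h(p^r)$ reproduces $|h|$. In every other summand the expression inside the absolute value has constant sign. Hence, for $z=(v,\lambda)\in\Omega$,

$$F^*(Rp^r+z)=F(z)+\sum_j\gamma_j^rv_j+\text{an affine function of }\lambda. \tag{2.3}$$

The $\gamma^r_j$ are integers whose parity does not depend on $r$. They vanish unless $j$ is one of the users in (b).

For $r<N$, let $g^\pm$ be the lines at $j$ of slopes $\sigma^\pm$ that vanish at $R(p^r+p^{r+1})/2$. By (2.2) and the choice of $R$, the function $g^+$ is positive on the first $r$ cubes and negative on the others. The function $g^-$ has the opposite signs.

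Write $\gamma_j^{r+1}-\gamma_j^r=2w$. Add $w|g^+|$ if $w>0$, and add $|w|\,|g^-|$ if $w<0$. This cancels that one difference and changes no other.

After doing this for all $j$ and $r$, the extra coefficient of $v_j$ in (2.3) is the same on every cube. Subtract it from $\beta_j$. Lemma 2.2 now applies to all $N$ cubes, and their $\lambda$-ranges are disjoint. ∎

**Lemma 2.4 (adding a user)**

*At the cost of one new user, all the lines of a given slope $e$ can be replaced by walls to that user and a single line of slope $e$ at that user, without changing $f$.*

**Proof**

Call the new variable $v_0$. Replace each $v_j-e\lambda-c$ by $v_j-v_0-c$, and add $w|v_0-e\lambda|$, where $w$ is the total weight of the replaced lines. By the triangle inequality the new function is at least the old one. Equality holds at $v_0=e\lambda$. ∎

We next need sets $P$ on which the existing lines take few values.

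**Lemma 2.5**

*Fix an integer $T\ge1$ and $\eta>0$. There are integers $\sigma_t^-<0<\sigma_t^+$ $(0\le t\le T)$ with the following property. For $1\le t\le T$ and every $N$, there is a set $P_t(N)$ of $N$ integer points $(u,\lambda)$, with coordinates polynomial in $N$, such that:*

*(a) their $\lambda$-coordinates are distinct, and every chord has slope strictly between $\sigma_t^-$ and $\sigma_t^+$;*

*(b) if $e=0$, or $e=\sigma_i^\pm$ with $i<t$, then $u-e\lambda$ takes $O(N^{1/2+\eta})$ values on the set.*

**Proof**

We construct nested intervals $[\theta_t,\theta_t']$ with distinct rational endpoints, starting from $[\theta_0,\theta_0']=[0,1]$.

Suppose the intervals with index below $t$ are chosen, and let $Q=\{0,\dots,q-1\}^2$. There is $H$, independent of $q$, such that the function $y$, and the function $x+\theta y$ for each earlier endpoint $\theta$, take at most $Hq$ values on $Q$. Fix $q\ge2$ with $q^{2\eta}\ge H$.

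Inside the previous interval choose $[\theta_t,\theta_t']$ containing no fraction with denominator below $q$. For some $\xi>0$, all $\theta$ in this interval and all nonzero $(x,y)\in Q-Q$ satisfy $\xi\le|x+\theta y|\le2q$. Fix an integer $\rho>1+2q/\xi$ and form

$$Q_k=Q+\rho Q+\dots+\rho^{k-1}Q .$$

The highest differing digit dominates the lower ones. So $Q_k$ has $q^{2k}$ points, and $x+\theta y$ is injective on it for every $\theta\in[\theta_t,\theta_t']$. By continuity, all these functions order $Q_k$ in the same way. Each of the earlier functions takes at most

$$(Hq)^k\le(q^{2k})^{1/2+\eta}$$

values on $Q_k$. Take the least $k$ with $q^{2k}\ge N$, and keep $N$ points.

Finally choose a rational $\theta^*$ interior to the last interval. Choose a positive integer $\mu$ such that $\mu\theta^*$ and $\sigma(\theta)=\mu/(\theta^*-\theta)$ are integers for every endpoint $\theta$. Put

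$$\lambda=\mu(x+\theta^*y),\qquad u=\mu^2y,\qquad \sigma_t^+=\sigma(\theta_t),\qquad \sigma_t^-=\sigma(\theta_t').$$

Then

$$u-\sigma(\theta)\lambda=-\mu\,\sigma(\theta)\,(x+\theta y).$$

This gives (b). It also shows that, as $\lambda$ increases through the set, $u-\sigma_t^+\lambda$ strictly decreases and $u-\sigma_t^-\lambda$ strictly increases. That is (a). ∎

**Lemma 2.6**

*A system $F$ with $n$ users and $q$ terms yields, for every $m\ge q+n+1$, an instance with $m$ centres, $n$ users and positive integer data for which $\Phi$ has at least $\nu(F)$ positive breakpoints. Up to a common additive constant, the specific investments are $0$ and the slopes of $F$.*

**Proof**

Use $|y-y'|=2\max(y,y')-y-y'$. Up to an affine function of $\lambda$,

$$F=\sum_{\text{lines}}2w_h\max(0,\,v_j-e\lambda-c)+\sum_{\text{walls}}2w_h\max(v_j-c,\,v_k)-\sum_jb_j'v_j .$$

Letting $v_j\to-\infty$ shows that $b_j'\ge0$, since $f$ is finite. Put $b_j=b_j'+1$ and introduce the following centres. Every cost not listed equals a large integer $R$.

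| Centre | Capacity | Specific investment | Costs |
|---|---|---|---|
| one per line | $2w_h$ | $e$ | $c$ to user $j$ |
| one per wall | $2w_h$ | $0$ | $c-R$ to $j$, and $-R$ to $k$ |
| one per user $j$ | $1$ | $0$ | $-R$ to $j$ |
| all remaining centres | $\sum b_j$ | $0$ | |

If $R$ is large compared with $\omega$ and the terms on a box, then $D-F$ is an affine function of $\lambda$ there. By Lemma 2.2, every breakpoint of $f$ is a breakpoint of $\Phi$.

Replacing $C_{ij}$ by $C_{ij}-\omega e_i$ moves these breakpoints to positive values. Adding a constant to all $e_i$, or to all $C_{ij}$, changes $\Phi$ by an affine function, because total production is fixed. All data can thus be made positive. ∎

**Theorem 2.1 (fundamental)**

*Fix $n\ge2$ and $\varepsilon>0$, and put*

$$\kappa_n=\begin{cases}n/2+2,& n\text{ even},\\ n/2+11/6,& n\text{ odd}.\end{cases}$$

*There is a constant $L=L(n,\varepsilon)$ such that, for every sufficiently large $m$, some instance of model A with $m$ centres and $n$ users requires at least $m^{\kappa_n-\varepsilon}$ stages, however ties are broken. Its data are positive integers, with $e_i\le L$ and all other data at most $m^L$.*

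**Proof**

Fix $T\ge2$ and $\eta>0$, take the slopes of Lemma 2.5, and write $\sigma=\sigma_0^+$. Let $M$ be a large integer. Fractional powers of $M$ are rounded up.

*The preliminary system.* For each fixed $k$ we construct a system $G_k$ with $2k$ users, $O(M)$ walls, exactly two lines (of slopes $0$ and $\sigma$), and $\nu(G_k)\ge M^k$. Start with

$$G_1=\sum_{c=1}^M|v_1-v_2-c|+M|v_1-\sigma\lambda|+M|v_2| .$$

By the triangle inequality its minimum is $\sum_c|\sigma\lambda-c|$, which has $M$ breakpoints.

Given $G_k$, apply Lemma 2.3 with slopes $0,\sigma$ and the first $M$ of the points

$$p^r=(\sigma r,\dots,\sigma r,\ 2r). \tag{2.4}$$

Walls are constant on these points, so they are not multiplied. There are now $O(M)$ lines. Applying Lemma 2.4 to both slopes gives $G_{k+1}$.

*The case $n=2k$.* Start from $G_k$. For $t=1,\dots,T$ in turn, apply Lemma 2.3 with slopes $\sigma_t^\pm$ and points

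$$(u,\dots,u,\lambda),\qquad (u,\lambda)\in P_t(N_t),\qquad N_t=M^{2^{t-T}} .$$

Again the walls are not multiplied. Round $t$ creates $O(N_t)$ lines, and each later round $i$ multiplies their number by $O(N_i^{1/2+\eta})$. The resulting exponent of $M$ is

$$2^{t-T}+\left(\tfrac12+\eta\right)\left(2-2^{t+1-T}\right)\le1+2\eta .$$

The two original lines obey the same bound. The final system has $O(M^{1+2\eta})$ terms, and its number of breakpoints is at least

$$M^k\prod_tN_t\ge M^{k+2-2^{1-T}} .$$

*The case $n=2k+1$.* Start from $G_k$ and call its users *old*. Carry out four operations.

1. Copy at $M^{2/3}$ of the points (2.4), with slopes $0,\sigma$. Then apply Lemma 2.4 to slope $\sigma$ only, creating user $n$. All lines at old users now have slope $0$.
2. Copy at $M^{1/3}$ points $(0,\dots,0,r)$, with slopes $\sigma_0^\pm$. Only the line at user $n$ varies on these points, so no lines are added at old users.
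3. Copy at the points $(0,\dots,0,u,\lambda)$, where $(u,\lambda)\in P_1(M^{2/3})$, with slopes $\sigma_1^\pm$. The existing lines at old users are not multiplied.
4. Copy at the points $(u,\dots,u,\lambda)$, where $(u,\lambda)\in P_2(M^{2/3})$, with slopes $\sigma_2^\pm$. No wall is multiplied.

There remain $O(M)$ walls between old users. By Lemma 2.5(b), the other quantities have the following exponents of $M$. In the first three columns they are upper bounds, up to an addition of $2\eta$.

| After operation | Walls to user $n$ | Lines at old users | Lines at user $n$ | Breakpoints, at least |
|---|---|---|---|---|
| 1 | $2/3$ | $2/3$ | $0$ | $k+2/3$ |
| 2 | $2/3$ | $2/3$ | $1/3$ | $k+1$ |
| 3 | $1$ | $2/3$ | $2/3$ | $k+5/3$ |
| 4 | $1$ | $1$ | $1$ | $k+7/3$ |

Thus there are $O(M^{1+2\eta})$ terms and at least $M^{k+7/3}=M^{\kappa_n}$ breakpoints.

*Conclusion.* Take $M$ to be a sufficiently small constant multiple of $m^{1/(1+2\eta)}$. Apply Lemma 2.6, and let $I$ be the least feasible fund. For $T$ large and $\eta$ small, Lemma 2.1 gives at least $m^{\kappa_n-\varepsilon}$ stages.

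The slopes do not depend on $m$. We used a bounded number of operations, each of which enlarges the coefficients polynomially. This proves the bounds on the data. ∎

The theorem counts pieces of the cost-fund curve. It therefore applies to every method that traverses this curve by straight moves through optimal programmes. It is not a lower bound for solving the model at one value of $I$ by other means.

## 3. UPPER BOUND ON THE NUMBER OF STAGES

In this part the constants in $O(\cdot)$ depend only on $n$.

The value $\Phi(\lambda)$ is continuous in the $b_j$. A sufficiently small change in them leaves a breakpoint near each existing one. We may therefore assume that no nonempty set of users has total requirement equal to the total capacity of a set of centres.

**Definition 3.1**

The *nodes* are the users and the distinct values $e$ of the specific investment. The latter are called *levels*, and for them we put $v_e=e\lambda$. The *links* are the equations

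$$v_j-v_{e_i}=C_{ij},\qquad v_j-v_k=C_{ij}-C_{ik}\quad(j\ne k).$$

Each pair of nodes carries at most $m$ links. The *slack* of a link $v_x-v_y=c$ is $|v_x-v_y-c|$. A link is *tight* if its slack is zero.

The function $D$ is affine wherever all the expressions $v_x-v_y-c$ keep their signs.

**Lemma 3.1**

*The minimiser $v(\lambda)$ of $D$ is unique, continuous and piecewise linear. Every user is joined to a level by tight links. At each breakpoint $\lambda_0$ of $\Phi$, some link is tight that is not tight just before $\lambda_0$.*

**Proof**

Suppose that at a minimiser some component $S$ of the tight links contains no level. Shift all its variables by the same small amount, in either direction. Then $D$ changes linearly. The slope is the capacity of some set of centres minus the requirement of $S$, which is nonzero. This contradicts minimality.

Each $v_j$ therefore equals $e\lambda+c$ for one of finitely many pairs $(e,c)$. The minimisers form a finite convex set, hence a single point. The map $v(\lambda)$ is locally bounded and has closed graph. It is thus continuous, and so piecewise linear.

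Suppose every link tight at $\lambda_0$ is also tight just before. Then each tight component at $\lambda_0$ contains exactly one level. Links tight just after $\lambda_0$ are tight at $\lambda_0$, so no node changes slope and no link changes sign. Hence $\Phi$ is affine near $\lambda_0$. ∎

For each breakpoint $\lambda_0$ fix such a link $h_0$. Its ends $x,y$ have different slopes just before $\lambda_0$, say $s>t$ respectively. Choose paths $\pi_s$ from level $s$ to $x$, and $\pi_t$ from level $t$ to $y$, that are tight just before $\lambda_0$. These paths have no common node, and either may have no links.

Summing along $\pi_s,h_0,\pi_t$ gives

$$(s-t)\lambda_0=\text{a signed sum of at most } n+1 \text{ link constants}. \tag{3.1}$$

Each link is specified by a centre and its user or users. So (3.1) gives the bound $O(m^{n+1})$ for arbitrary real data.

**Lemma 3.2**

*Let $K$ be a set of nodes containing at most three levels. Suppose no link leaving $K$ is tight anywhere on $[\alpha,\alpha']$. To each breakpoint in $(\alpha,\alpha']$ whose link $h_0$ lies in $K$, one can attach two lists $\mathcal A,\mathcal B$ of links in $K$ such that:*

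*(a) every listed link is tight somewhere on $[\alpha,\alpha']$;*

*(b) the lists have only $h_0$ in common, and their union is a forest;*

*(c) either list alone, with the directions and roles of its links, determines the breakpoint.*

**Proof**

On $[\alpha,\alpha']$, all slopes of nodes of $K$ are levels in $K$.

First suppose $s$ is the highest level in $K$. Put $\mathcal A=(\pi_s,h_0)$. This list gives the value of $v_s-v_y$ at $\lambda_0$. That function is nondecreasing on $[\alpha,\alpha']$ and strictly increasing just before $\lambda_0$. Hence $\lambda_0$ is the first point where it attains this value.

Otherwise $K$ contains a third level $r>s$. Let $W$ be the set of nodes of $K$ with slope $r$ just before $\lambda_0$. No link between $W$ and $K\setminus W$ is tight just before $\lambda_0$.

Let $\lambda_1$ be the last point of $[\alpha,\lambda_0)$ at which such a link is tight. Call this link $h_1$, with ends $x'\in W$ and $y'\notin W$. If there is none, put $\lambda_1=\alpha$. On $(\lambda_1,\lambda_0)$ the nodes of $W$ have slope $r$, and the other nodes of $K$ have slope at most $s$.

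If $h_1$ exists, choose a path $\pi_r$ from $r$ to $x'$ that is tight just before $\lambda_0$. It lies in $W$, so it is also tight at $\lambda_1$. Thus $(\pi_r,h_1)$ gives the value of $v_r-v_{y'}$ at $\lambda_1$. This function is nondecreasing on $[\alpha,\alpha']$ and strictly increasing just after $\lambda_1$. Its value therefore determines $\lambda_1$.

Put $\mathcal A=(\pi_r,h_1;\pi_s,h_0)$, omitting the first two entries if $h_1$ does not exist. The list determines $\lambda_1$. It then determines $\lambda_0$, as the first point after $\lambda_1$ where $v_s-v_y$ attains the value given by $(\pi_s,h_0)$.

Define $\mathcal B$ symmetrically, using $\pi_t$, the function $v_x-v_t$, and a possible third level below $t$.

At most one list uses a third level. The path $\pi_s,h_0,\pi_t$ avoids $W$, while the path $\pi_r,h_1$ has only its last node outside $W$. This proves (b). ∎

**Corollary 3.1**

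*For arbitrary real data with $g\le3$ levels, $\Phi$ has $O(m^{\lfloor(n+g)/2\rfloor})$ breakpoints.*

**Proof**

Take all nodes for $K$, and an interval containing all breakpoints. By (b), the two lists have total length at most $n+g$. Count the possibilities for the shorter list. ∎

With many levels, we apply Lemma 3.2 on intervals just short enough to exclude a fourth level. That fourth level then supplies a bound on the number of intervals.

**Theorem 3.1**

*Let the $e_i$ be integers in $[0,L]$ and the $C_{ij}$ integers in $[-U,U]$, where $L,U\ge2$. For arbitrary positive real capacities and requirements, the number of breakpoints of $\Phi$, and hence of stages, is*

$$O\big(L^5\log(LU)\;m^{n/2+2}\big).$$

**Proof**

By Corollary 3.1 we may assume there are at least four levels.

A tree containing exactly four levels has at most $n+3$ links. It contains two link-disjoint paths, each joining two different levels. To see this, pair the four levels so that the total path length is least. If the two paths shared a link, pairing the levels on each side of it would give a smaller total.

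By (3.1), a breakpoint satisfies $|\lambda_0|=O(U)$, and all slacks there are multiples of $1/(s-t)$. Every nonzero slack at $\lambda_0$ therefore lies between $1/L$ and $O(LU)$.

Let $K_\delta$ be the component containing $h_0$ in the graph of links whose slack at $\lambda_0$ is below $\delta$.

Suppose $K_{1/L}$ contains at least four levels. Then some tight path of at most $(n+3)/2$ links joins two levels, and this path determines $\lambda_0$. There are $O(L^4m^{(n+3)/2})$ such breakpoints.

The graph of all links is connected. So for every other breakpoint there is $\delta=2^i/L$, with $0\le i=O(\log(LU))$, such that $K=K_\delta$ has at most three levels and $K_{2\delta}$ has at least four.

Divide the $\lambda$-axis at the multiples of $\delta/(2L)$, and let $J=(\alpha,\alpha']$ be the interval containing $\lambda_0$. Slacks change at rate at most $L$, hence by at most $\delta/2$ on $[\alpha,\alpha']$. No link leaving $K$ is tight there, so Lemma 3.2 applies. The links of $\mathcal A\cup\mathcal B$ have slack at most $\delta/2$ at $\lambda_0$.

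Extend this forest to a spanning tree of $K$, using links of slack below $\delta$. Then add nodes of $K_{2\delta}$ one at a time, by links of slack below $2\delta$, until there are exactly four levels. Every link of the resulting tree has slack below $3\delta$ at $\alpha$.

Let $\Gamma$ be the set of node pairs of this tree. The *type* of the breakpoint consists of $\delta$, $K$, $\Gamma$, and the directions and roles of the pairs in the two lists. It does not record the link constants. Since $K$ is contained in the tree, there are $O(L^4\log(LU))$ types.

Fix a type, and let $N_J$ count its breakpoints in $J$. For a pair $p\in\Gamma$, let $m_p(J)\le m$ count the links on $p$ with slack below $3\delta$ at the left end of $J$. If $N_J>0$, all these numbers are positive. Lemma 3.2 gives

$$N_J\le\min\Big\{\prod_{p\in\mathcal A}m_p(J),\ \prod_{p\in\mathcal B}m_p(J)\Big\}\le\Big(m\prod_{p\in\Gamma}m_p(J)\Big)^{1/2}. \tag{3.2}$$

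The extra factor $m$ accounts for the pair carrying $h_0$, which occurs in both lists.

Now let $\pi\subseteq\Gamma$ be a path joining levels $e\ne e'$, and choose one link on each of its pairs. If all the chosen links have slack below $3\delta$ at $\alpha$, summing gives

$$|(e-e')\alpha-c|<3(n+3)\delta,$$

where $c$ depends only on the chosen links. Since $|e-e'|\ge1$, this holds for only $O(L)$ of the intervals $J$. Consequently

$$\sum_J\prod_{p\in\pi}m_p(J)=O\big(L\,m^{|\pi|}\big). \tag{3.3}$$

Take two link-disjoint paths $\pi_1,\pi_2$ of this kind. In (3.2), bound the factors outside them by $m$. The Cauchy–Schwarz inequality and (3.3) give

$$\sum_JN_J\le m^{(1+|\Gamma|-|\pi_1|-|\pi_2|)/2}\prod_{i=1}^2\Big(\sum_J\prod_{p\in\pi_i}m_p(J)\Big)^{1/2}=O\big(L\,m^{(1+|\Gamma|)/2}\big).$$

Since $|\Gamma|\le n+3$, summing over the types proves the theorem. ∎

**Corollary 3.2**

*Let $n$ be even. Over all families with bounded integer specific investments and polynomially bounded integer costs, the supremum of the exponent of $m$ in the number of stages is exactly $n/2+2$. For $n=2$ the supremum is $3$ even for arbitrary real data.*

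This follows from Theorems 2.1 and 3.1 and relation (3.1).

Two questions remain open. For odd $n\ge3$ the lower and upper exponents differ by $1/6$. For $n\ge3$, the upper exponent $n/2+2$ has not been proved for data of unrestricted size. Note also that the upper bounds count stages, and do not limit the number of tied steps within a stage.

## 4. NUMERICAL EXAMPLE

We illustrate one copying operation on a system with two walls and two lines, with the constants chosen small. There are two users, each requiring 11 units, and the fund is $I=1$.

*Table 1*

| Centre | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $a_i$ | 6 | 6 | 6 | 6 | 6 | 6 | 2 | 2 |
| $e_i$ | 1 | 1 | 0 | 1 | 0 | 0 | 0 | 0 |
| $C_{i1}$ | 4 | 8 | 12 | 100 | 100 | 100 | 1 | 2 |
| $C_{i2}$ | 100 | 100 | 100 | 6 | 10 | 14 | 2 | 1 |

Centres 7 and 8 represent the walls. Centres 2 and 5 represent the original lines, and centres 1 and 6 their copies. Centres 3 and 4 represent the new lines of Lemma 2.3(b).

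The initial optimum has $X=(6,5,0,6,1,0,2,2)$, with centres 7 and 8 supplying user 2. The algorithm proceeds as follows.

*Table 2*

| $\Delta$ | Transfer | Units | Investment | $Z$ |
|---|---|---|---|---|
| start | | | 17 | 116 |
| 1 | 2 → 5, through 7 | 2 | 15 | 118 |
| 3 | 2 → 5, through 8 | 2 | 13 | 124 |
| 4 | 2 → 3 and 4 → 5 | 1 each | 11 | 132 |
| 5 | 4 → 3, through 8 | 2 | 9 | 142 |
| 7 | 4 → 3, through 7 | 2 | 7 | 156 |
| 8 | 1 → 3 and 4 → 6 | 1 each | 5 | 172 |
| 9 | 1 → 6, through 7 | 2 | 3 | 190 |
| 11 | 1 → 6, through 8 | 2 | 1 | 212 |

The first two stages send the output of centres 7 and 8 to user 1. The middle stages return it to user 2, and the last two repeat the original pattern. The same two wall centres thus serve both copies. Lemma 2.5 allows the line centres to be shared among copies as well, which produces the larger exponents of Theorem 2.1.

## LE NOMBRE DE PAS DE L'ALGORITHME D'ALTAR POUR UN NOMBRE FIXE D'UTILISATEURS

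Pour $n\ge2$ fixé et $m$ centres, on construit des exemples exigeant au moins $m^{n/2+2-\varepsilon}$ pas si $n$ est pair, et $m^{n/2+11/6-\varepsilon}$ s'il est impair. Lorsque les investissements spécifiques sont des entiers bornés et les coûts des entiers polynomialement bornés, la courbe du coût en fonction du fonds comporte $O(m^{n/2+2}\log m)$ segments.

## ЧИСЛО ШАГОВ АЛГОРИТМА АЛТАРА ПРИ ФИКСИРОВАННОМ ЧИСЛЕ ПОТРЕБИТЕЛЕЙ

Для фиксированного $n\ge2$ и $m$ центров построены примеры, требующие не менее $m^{n/2+2-\varepsilon}$ шагов при чётном $n$ и $m^{n/2+11/6-\varepsilon}$ при нечётном. Если удельные вложения целочисленны и ограничены, а затраты целочисленны и полиномиально ограничены, то кривая зависимости затрат от фонда состоит из $O(m^{n/2+2}\log m)$ линейных участков.
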